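# Separating nonhomogeneous Markov chains into metastable jets on general state spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the long-run behavior of a Markov chain whose transition kernel changes arbitrarily from step to step. When the number of states is bounded, the decomposition–separation theorem of Blackwell, Cohn and Sonin splits space-time into finitely many mixing "jets", between which a trajectory switches only a finite expected number of times. We extend the theorem to arbitrary state spaces. It holds in full whenever the kernels have bounded rank, that is, admit state embeddings of bounded dimension. With mixing measured in total variation, it holds under Doeblin's condition with uniform constants. Among classes of kernels closed under pre- and post-processing, this condition is also necessary. The main tool is an explicit barrier theorem for martingales that may take a continuum of values. As an application, Hill's question on the sufficiency of Markov policies, whose answer is negative for general countable models, has a positive answer for every low-rank Markov decision process.

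## 1 Introduction

Markov chains with time-varying dynamics arise in annealing, distributed averaging and control. Let $X_n$ take values in a measurable space $\Omega_n$, and let $P_n$ be the transition kernel from $\Omega_n$ to $\Omega_{n+1}$. We assume nothing about how $P_n$ varies with $n$. The role of an ergodic class is then played by a *jet*, which is a sequence of measurable sets $J_n\subset\Omega_n$.

If every $\Omega_n$ has at most $N$ points, the decomposition–separation theorem describes the chain [Son96, Son08]. There are at most $N$ disjoint jets with three properties. Almost every trajectory settles in one of them. Inside each jet the chain forgets its start. Finally, the *expected* number of moves into or out of the jets is finite. The last property, called separation, is the deep one, and its known proof depends on counting states. Sonin's survey [Son08] raises the question of what survives on infinite state spaces.

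Our goal is to answer this question. The starting point is the idea of Sun, Duan, Gong and Wang [SDGW19] that a low-rank kernel embeds a continuous state space into $\mathbb R^r$, where its metastable clusters can be read off. They use it for estimation in a time-homogeneous chain. We use it as a substitute for counting states. An embedding into $\mathbb R^r$ leaves room for at most $r$ clusters that survive one step. A martingale of the chain must therefore be concentrated near at most $r$ values at each time, up to an error that is summable over time. We then steer a threshold through the gaps between these values.

This paper makes four contributions.

1. *Barriers for martingales.* Theorem 1 constructs a deterministic threshold sequence and bounds its expected number of crossings explicitly.
2. *Decomposition and separation on general state spaces.* Theorem 2 treats a single chain and allows kernels that are only approximately low-rank. Theorem 3 gives one family of jets for all starting times and states.
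3. *Markov policies.* Theorem 4 shows that, in a low-rank decision process with limsup payoff, every policy is matched by a deterministic Markov policy.
4. *Necessity.* Theorem 5 identifies the classes of kernels, closed under pre- and post-processing, for which separation always holds.

As far as we know, these are the first separation theorems for arbitrarily varying kernels that do not bound the number of states.

**Related Work.** The finite theory began with Kolmogorov [Kol36]. Blackwell [Bla45] and Cohn [Coh70, Coh74] obtained the decomposition and the ratio limit property. Sonin [Son87, Son96] proved separation by showing that bounded martingales with boundedly many values have barriers. This is the closest earlier work, and the route from barriers to jets is his. He also showed that barriers need not exist for general bounded martingales. See [SZ10] for an exposition and [BM13] for applications to consensus. Grabchak and Sonin [GS20] prove a zero-one law for nonhomogeneous chains beyond the finite case. For homogeneous chains on general spaces, the decomposition under Doeblin's condition is classical [Doo53, Chapter V].

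Coherent sets of time-dependent systems were related to singular vectors in [FSM10]. The observation that a function of small energy is close to a step function when there are few clusters comes from the improved Cheeger inequality of Kwok et al. [KLL+13]. They work with one fixed graph. Here the steps move with time, and the difficulty is to pay for moving the threshold.

Hill [Hil79] proved that Markov strategies suffice in finite gambling problems and asked about the countable case. Sonin [Son91] derived sufficiency from separation for models with boundedly many states, and our proof of Theorem 4 follows his plan. Kiefer et al. [KMST19] gave a countable counterexample.

**Notations.** A *start* is a time $m$ together with a law $\lambda$ on $\Omega_m$. The resulting chain has law $\mathbb P_{m,\lambda}$, or $\mathbb P_{m,x}$ if $\lambda=\delta_x$. The *flux* of a jet is
$$\Phi(J)=\sum_n\mathbb P\big(\mathbf 1_{J_n}(X_n)\ne\mathbf 1_{J_{n+1}}(X_{n+1})\big),$$
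with a subscript when the start matters. Jets are *disjoint* if their sets are disjoint at each time. A trajectory *ends in* $J$ if $X_n\in J_n$ for all large $n$. We write $\mathcal G_n=\sigma(X_n,X_{n+1},\dots)$ and $\mathcal T=\bigcap_n\mathcal G_n$ on path space. The letter $C$ denotes an absolute constant. Throughout, $N\ge1$ and $0<\gamma\le1/2$.

## 2 From State Embeddings to Few Coherent Clusters

In this section we isolate the property of low-rank kernels that the proofs use. The kernel $P_n$ has *rank at most $r$* if
$$P_n(x,\cdot)=\sum_{k=1}^r\Psi_{n,k}(x)\,v_{n,k}(\cdot)$$
for finite signed measures $v_{n,k}$ and a bounded measurable *state embedding* $\Psi_n:\Omega_n\to\mathbb R^r$.

Given random variables $U$ and $V$, call a pair of measurable sets $(A,B)$ *$\gamma$-coherent* if
$$\mathbb P\big(\mathbf 1_A(U)\neq\mathbf 1_B(V)\big)<\gamma\max\{\mathbb P(U\in A),\mathbb P(V\in B)\}.$$
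Call $(U,V)$ *$(N,\gamma)$-narrow* if there are no $\gamma$-coherent pairs $(A_0,B_0),\dots,(A_N,B_N)$ with the $A_j$ disjoint and the $B_j$ disjoint. Taking preimages shows that narrowness passes to $(f(U),g(V))$ for all measurable $f,g$.

Our first assumption concerns one chain. The second concerns only the kernels.

**Assumption 1.** Every pair $(X_n,X_{n+1})$ is $(N,\gamma)$-narrow.

**Assumption 2.** For no $n$ are there states $x_0,\dots,x_N$ and disjoint measurable sets $B_0,\dots,B_N$ with $P_n(x_j,B_j)>1-\gamma$ for all $j$.

Let $s_k(U,V)$ be the $k$th singular value of conditional expectation. It is the supremum, over $k$-dimensional spaces of square-integrable variables $f(U)$, of $\min_{f\ne0}\|\mathbb E[f(U)\mid V]\|_2/\|f(U)\|_2$.

**Proposition 1 (Sufficient conditions).**

1. Kernels of rank at most $r$ satisfy Assumption 2 with $(N,\gamma)=(r,1/2)$.
2. Suppose there are probability measures $\varphi_n$ and $0<\varepsilon\le 1/2$ such that $\varphi_n(B)\le\varepsilon$ implies $\sup_xP_n(x,B)\le1-\varepsilon$. Then Assumption 2 holds with $(\lfloor1/\varepsilon\rfloor,\varepsilon)$.
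3. Assumption 2 implies Assumption 1 for every start, with the same constants.
4. If $s_{N+1}(X_n,X_{n+1})\le s<1$ for all $n$, then Assumption 1 holds with $\gamma=(1-s^2)/3$.

The hypothesis of part 2 is Doeblin's condition with a uniform constant. Lemma 3 in the Appendix gives the converse implication, so Assumption 2 is equivalent to it. Neither assumption forces ergodicity, and transitions between clusters may be arbitrarily rare.

## 3 Barriers for Martingales

Let $(Y_n)_{n\ge n_0}$ be real random variables with square-integrable increments $\Delta_n=Y_{n+1}-Y_n$. Define
$$e_n=\mathbb E\Delta_n^2,\qquad d_n=\min\big\{\mathbb E\big|\mathbb E[\Delta_n\mid Y_n]\big|,\ \mathbb E\big|\mathbb E[\Delta_n\mid Y_{n+1}]\big|\big\},$$
and put $S=\sum_ne_n$ and $D=\sum_nd_n$. Bounded martingales and bounded reverse martingales have $S<\infty$ and $D=0$.

Doob's inequality controls the crossings of an interval $(a,b)$. We want to control the crossings of a single threshold $\theta_n\in(a,b)$. Set
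$$M=3\cdot2^N-2,\qquad \delta=\frac{b-a}{M+1},\qquad z_j=a+j\delta\quad(1\le j\le M),$$
and define the features
$$f_j(y)=\cos\Big(\frac{\pi(y-z_j)}{2\delta}\Big)\mathbf 1\{|y-z_j|<\delta\}.$$
The following procedure chooses the thresholds.

> **Algorithm 1: Choosing a barrier.**
>
> **Input:** the laws of the pairs $(Y_n,Y_{n+1})$, the interval $(a,b)$, and $N,\gamma$.
>
> 1. Compute $m_n(j)=\mathbb Ef_j(Y_n)^2$.
> 2. Put $w_n(j)=m_n(j)$ if $\mathbb E\big(f_j(Y_{n+1})-f_j(Y_n)\big)^2<(\gamma/3)^2m_n(j)$. Otherwise put $w_n(j)=0$.
> 3. Choose indices $j_n$ by running the following rule on $I=\{1,\dots,M\}$. While $w_n$ vanishes on $I$, stay at a fixed point of $I$. Otherwise fix a maximizer $l\in I$ of the current $w_n$. Until $w_n(l)$ next vanishes, run the rule recursively on the longer component of $I\setminus\{l-1,l,l+1\}$. Then begin afresh on $I$.
>
> **Output:** $\theta_n=z_{j_n}$.

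**Theorem 1 (Barrier bound).** Suppose every pair $(Y_n,Y_{n+1})$ is $(N,\gamma)$-narrow. For any $a<b$, the thresholds $\theta_n\in(a,b)$ of Algorithm 1 satisfy
$$\sum_n\mathbb P\big(\mathbf 1\{Y_n>\theta_n\}\ne\mathbf 1\{Y_{n+1}>\theta_{n+1}\}\big)\le CN^2\left(\frac{4^NS}{\gamma^2(b-a)^2}+\frac{2^ND}{b-a}\right).$$

Three features of this bound matter below.

1. **No restriction on the values.** The law of $Y_n$ may be continuous. A sequence with at most $N$ values at each time is $(N,1/2)$-narrow, so Sonin's barrier theorem for martingales is a special case.
2. **Symmetry in time.** The same statement covers harmonic functions, which give martingales, and likelihood ratios, which give reverse martingales.
3. **Linearity in the energy.** A uniformly random fixed threshold gives a bound of order $\sum_n\sqrt{e_n}$, which can diverge. Theorem 1 replaces it by $\sum_ne_n$.

## 4 Clustering States into Jets

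We apply Theorem 1 to the functions $h_n(x)=\mathbb P_{n,x}(T)$, where $T$ is a tail event.

**Theorem 2 (Separation for one chain).** Let Assumption 1 hold. Up to null sets, $\mathcal T$ is generated by $c\le N$ atoms $T_1,\dots,T_c$. There are disjoint jets $J^1,\dots,J^c$ such that the trajectory ends in $J^i$ almost surely on $T_i$, and
$$\sum_{i=1}^c\Phi(J^i)\le CN^24^N/\gamma^2 .$$

The sets $J^i_n$ are superlevel sets of the functions $h_n$. For a low-rank kernel, $h_n=P_nh_{n+1}$ is linear in $\Psi_n$. Each jet is then a moving half-space in the embedding space.

A general state space can carry uncountably many mutually singular starts. Under the kernel assumption, one family of jets serves all of them.

**Theorem 3 (Decomposition and separation).** Let Assumption 2 hold. There are $c\le N$ disjoint jets $J^1,\dots,J^c$, depending only on the kernels, with the following properties.

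* **(a) Absorption.** For every start, the trajectory almost surely ends in one of the jets.
* **(b) Separation.** For every $m$, $\ \sup_\lambda\sum_i\Phi_{m,\lambda}(J^i)<\infty$.
* **(c) Mixing.** Suppose two starts both end in $J^i$ with positive probability. Then their conditional laws of $X_n$ given $X_n\in J_n^i$ have total variation distance tending to $0$.

If all kernels have rank at most $r$, then $c\le r$ and the jets can be chosen to satisfy also:

* **(d) Ratio limit.** The two conditional laws in (c) are equivalent for large $n$, and a version of their likelihood ratio tends to $1$ uniformly on $J_n^i$.

Parts (a)–(c) remain true if, for some fixed $\ell$, Assumption 2 holds only for the products $P_{k\ell}P_{k\ell+1}\cdots P_{k\ell+\ell-1}$.

For $N\times N$ matrices, (a)–(d) are the conclusions of the Blackwell–Cohn–Sonin theorem. Thus "at most $N$ states" can be replaced by "rank at most $N$". The count of tail atoms and part (c) rest on standard martingale arguments. The new content is that the jets can be chosen with finite flux.

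## 5 Markov Policies in Low-Rank Decision Processes

Consider a decision process with standard Borel state and action spaces, transition kernels $P_n(\cdot\mid x,a)$, and a fixed initial law. Policies are measurable and may use randomization and the whole history. For uniformly bounded measurable rewards $u_n$, the Dubins–Savage payoff [DS65] is the expectation of
$$U=\limsup_n u_n(X_n,A_n,X_{n+1}).$$
This includes the probability of visiting a goal set infinitely often.

Given a policy $\sigma$, let $\bar\sigma$ be the Markov policy that draws $A_n$ from the conditional law of $A_n$ given $X_n$ under $\sigma$. The two policies give the same law to each triple $(X_n,A_n,X_{n+1})$ [DeS66]. This suffices for additive payoffs, but $U$ depends on the whole path. Separation closes the gap, because flux depends only on the laws of consecutive pairs.

**Theorem 4 (Sufficiency of Markov policies).** Suppose the kernels satisfy Assumption 2, with state–action pairs in place of states. This holds if $P_n(\cdot\mid x,a)=\sum_{k\le r}\Psi_{n,k}(x,a)v_{n,k}(\cdot)$ for all $n$. Then for every policy $\sigma$ and every real $t$,
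$$\mathbb P^{\bar\sigma}(U>t)\ge\mathbb P^\sigma(U>t).$$
Moreover, some deterministic Markov policy has expected payoff at least $\mathbb E^\sigma U$.

In particular, if an optimal policy exists for the given initial law, then a deterministic Markov one does. No continuity, compactness or ergodicity is required. Some hypothesis on the kernels is needed, since in the countable example of [KMST19] Markov policies are not even nearly optimal.

## 6 Examples and Sharpness

**Rank does not count hidden states.** On the circle, the density $p(y|x)=(1+\cos(y-x))/2\pi$ has rank 3 and does not factor through any finite set. Indeed, the probability densities in the span of $1,\cos,\sin$ form a disc whose boundary points are the $p(\cdot|x)$. A finite factorization would give a polygon that lies in the disc and contains its boundary. So one cannot obtain Theorem 3 by passing to a hidden finite chain.

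**Noisy nonautonomous dynamics.** Let $X_{n+1}=F_n(X_n)+\xi_n$. Here the $F_n$ are arbitrary measurable maps into the unit ball of $\mathbb R^d$, and the $\xi_n$ are independent and uniform on the ball of radius $\rho$. Then $\sum_jP_n(x_j,B_j)\le(1+1/\rho)^d$ for disjoint sets $B_j$. Hence Assumption 2 holds and (a)–(c) apply.

**Part (d) needs more than Assumption 2.** Take $P_n(x,\cdot)=\frac12\delta_x+\frac12\mathrm{Leb}$ on $[0,1]$. A jet of positive limiting measure contains some point $x$ infinitely often. The chain started at $x$ keeps an atom there, while the chain started from Lebesgue measure has none.

**Necessity of Assumption 2.** Call a class $\mathcal K$ of Markov kernels *closed under processing* if $K\in\mathcal K$ implies $K'KK''\in\mathcal K$ for all composable Markov kernels $K',K''$. The kernels of rank at most $r$ form such a class.

**Theorem 5 (Dichotomy).** Let $\mathcal K$ be closed under processing. Exactly one of the following holds.

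1. All members of $\mathcal K$ satisfy Assumption 2 with common constants. Then (a)–(c) hold for every composable sequence from $\mathcal K$.
2. Some chain driven by finite matrices in $\mathcal K$ has exactly two tail atoms, yet every jet of finite flux satisfies $\lim_n\mathbb P(X_n\in J_n)\in\{0,1\}$.

The chain in the second case returns to a two-point state space infinitely often. Inserting identity steps at those times makes its ranks grow as slowly as we please. Thus the rank bound cannot be relaxed to any growth rate, nor to a bound along a subsequence.

**Summary and Future Work.** Separation requires only that boundedly many clusters survive each step, and a state embedding of bounded dimension guarantees this. We have not optimized the constant in Theorem 1. Algorithm 1 uses only the laws of consecutive pairs, so it is natural to ask how many sampled trajectories are needed to learn jets of small flux.

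## References

[Bla45] D. Blackwell. Finite non-homogeneous chains. *Ann. of Math.* 46, 1945.

[BM13] S. Bolouki and R. P. Malhamé. Consensus algorithms and the decomposition-separation theorem. arXiv:1303.6674.

[Coh70] H. Cohn. On the tail σ-algebra of the finite inhomogeneous Markov chains. *Ann. Math. Statist.* 41, 1970.

[Coh74] H. Cohn. A ratio limit theorem for the finite nonhomogeneous Markov chains. *Israel J. Math.* 19, 1974.

[DeS66] C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37, 1966.

[Doo53] J. L. Doob. *Stochastic Processes.* Wiley, 1953.

[DS65] L. E. Dubins and L. J. Savage. *How to Gamble If You Must.* McGraw-Hill, 1965.

[Fei82] E. A. Feinberg. Nonrandomized Markov and semi-Markov strategies in dynamic programming. *Theory Probab. Appl.* 27, 1982.

[FSM10] G. Froyland, N. Santitissadeekorn and A. Monahan. Transport in time-dependent dynamical systems: finite-time coherent sets. *Chaos* 20, 2010.

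[GS20] M. Grabchak and I. Sonin. A zero-one law for Markov chains. arXiv:2011.04063.

[Hil79] T. P. Hill. On the existence of good Markov strategies. *Trans. Amer. Math. Soc.* 247, 1979.

[KLL+13] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013.

[KMST19] S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke. Büchi objectives in countable MDPs. *ICALP*, 2019.

[Kol36] A. N. Kolmogorov. Zur Theorie der Markoffschen Ketten. *Math. Ann.* 112, 1936.

[SDGW19] Y. Sun, Y. Duan, H. Gong and M. Wang. Learning low-dimensional state embeddings and metastable clusters from time series data. *NeurIPS*, 2019.

[Son87] I. M. Sonin. Theorem on separation of jets and some properties of random sequences. *Stochastics* 21, 1987.

[Son91] I. M. Sonin. On an extremal property of Markov chains and sufficiency of Markov strategies in Markov decision processes with the Dubins–Savage criterion. *Ann. Oper. Res.* 29, 1991.

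[Son96] I. M. Sonin. The asymptotic behaviour of a general finite nonhomogeneous Markov chain (the decomposition-separation theorem). *IMS Lecture Notes Monogr. Ser.* 30, 1996.

[Son08] I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* 4, 2008.

[SZ10] L. Saloff-Coste and J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296.

# Appendices

## A Proof of Proposition 1

*Part 1.* The $(r+1)\times(r+1)$ matrix $(P_n(x_i,B_j))_{i,j}$ factors through the embedding, so it is singular. Its entries are nonnegative and its row sums are at most 1. If every diagonal entry exceeded $1/2$, it would be strictly diagonally dominant and hence invertible.

*Part 2.* Among $\lfloor1/\varepsilon\rfloor+1$ disjoint sets, one has $\varphi_n$-measure at most $\varepsilon$.

*Part 3.* Let $(A_j,B_j)$ be coherent and put $\alpha_j=\max\{\mathbb P(X_n\in A_j),\mathbb P(X_{n+1}\in B_j)\}$. Then
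$$\mathbb P(X_n\in A_j,X_{n+1}\in B_j)>(1-\gamma)\alpha_j\ge(1-\gamma)\mathbb P(X_n\in A_j).\tag{1}$$
So some $x_j\in A_j$ has $P_n(x_j,B_j)>1-\gamma$.

*Part 4.* Suppose there are $N+1$ disjoint coherent pairs. For a nonzero vector $(c_j)$, let $f=\sum_jc_j\mathbf 1_{A_j}(X_n)$ and $g=\sum_jc_j\mathbf 1_{B_j}(X_{n+1})$. At most two indices contribute to $f-g$ at any sample point. Also (1) gives $\alpha_j<\mathbb P(X_n\in A_j)/(1-\gamma)$. Therefore
$$\mathbb E(f-g)^2<\frac{2\gamma}{1-\gamma}\,\mathbb Ef^2\le(1-s^2)\,\mathbb Ef^2 .$$
It follows that $\|\mathbb E[f\mid X_{n+1}]\|_2^2\ge\mathbb Ef^2-\mathbb E(f-g)^2>s^2\mathbb Ef^2$ on a space of dimension $N+1$. This contradicts $s_{N+1}\le s$. ∎

## B Proofs for Section 3

### B.1 Technical Lemmas

Call a nonnegative vector indexed by integers *$k$-sparse* if its support contains no $k+1$ points at mutual distance at least 2. Splitting by parity shows that its support then has at most $2k$ points. Write $w[i,l]$ for the sum of $w(j)$ over all $j$ between $i$ and $l$ inclusive, in either order.

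**Lemma 1.** Let $k\ge0$, and let $I$ be a finite interval of at least $3\cdot2^k-2$ integers. Let $w_n\in[0,\infty)^I$ be $k$-sparse for each $n$ in a finite or infinite time interval with a first element. Then the rule in step 3 of Algorithm 1 produces indices $j_n\in I$ with $w_n(j_n)=0$ and
$$\sum_nw_{n+1}[j_n,j_{n+1}]\le k(k+2)\sum_n\|w_{n+1}-w_n\|_1 .$$
Both sums run over the steps inside the time interval.

*Proof.* We use induction on $k$. For $k=0$ all vectors vanish and the index is constant. Let $k\ge1$. The rule divides time into epochs $[s,t)$, where the last may be unfinished. Let $V$ be the sum of $\|w_{n+1}-w_n\|_1$ over the steps with $s\le n<t$. It suffices to bound the cost of these same steps by $k(k+2)V$.

Suppose $w_s=0$. The epoch lasts until the first $t$ with $w_t\ne0$, and the index stays fixed before then. Only the step into time $t$ has a cost, which is at most $\|w_t\|_1=V$.

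Suppose $w_s\neq0$, and let $l$ maximize $w_s$. The epoch lasts until the first $t$ with $w_t(l)=0$. The set $I\setminus\{l-1,l,l+1\}$ has at least $3\cdot2^k-5$ points, so its longer component $I'$ has at least $3\cdot2^{k-1}-2$. During the epoch, $l$ lies in the support of $w_n$ and is at distance at least 2 from $I'$. Hence $w_n$ restricted to $I'$ is $(k-1)$-sparse. By induction, $w_n(j_n)=0$ throughout the epoch, and the steps inside it cost at most $(k-1)(k+1)V$.

If the epoch finishes, coordinate $l$ has fallen to zero, so $V\ge w_s(l)$. The step into time $t$ then costs at most
$$\|w_t\|_1\le\|w_s\|_1+V\le2k\,w_s(l)+V\le(2k+1)V.$$
Finally, $(k-1)(k+1)+2k+1=k(k+2)$. ∎

**Lemma 2.** In the setting of Theorem 1, put $\varepsilon_n=e_n/(\gamma\delta)^2$. Then $w_n$ is $N$-sparse, and
$$\|m_n-w_n\|_1\le23\varepsilon_n,\qquad\|m_{n+1}-m_n\|_1\le4d_n/\delta+5\varepsilon_n .$$

*Proof.* Suppose $w_n(j)>0$. Write $F=f_j(Y_n)$ and $F'=f_j(Y_{n+1})$. By Cauchy–Schwarz and step 2 of the algorithm,
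$$\mathbb E|F'^2-F^2|\le\|F'-F\|_2\big(2\|F\|_2+\|F'-F\|_2\big)<\frac\gamma3\Big(2+\frac\gamma3\Big)\mathbb EF^2<\gamma\,\mathbb EF^2 .$$
We also have
$$\mathbb E|F'^2-F^2|=\int_0^1\mathbb P\big(\mathbf 1\{F^2>t\}\ne\mathbf 1\{F'^2>t\}\big)dt,\qquad \mathbb EF^2=\int_0^1\mathbb P(F^2>t)\,dt.$$
So for some $t>0$, the set $A_j=\{f_j^2>t\}$ gives a $\gamma$-coherent pair $(A_j,A_j)$. Indices at distance at least 2 give disjoint sets. Narrowness now shows that $w_n$ is $N$-sparse.

The curve $y\mapsto(f_j(y))_j$ is Lipschitz with constant $\pi/(2\delta)$ in Euclidean norm. Summing over the indices that fail the test in step 2 gives
$$\|m_n-w_n\|_1\le\frac9{\gamma^2}\sum_j\mathbb E\big(f_j(Y_{n+1})-f_j(Y_n)\big)^2\le\frac{9\pi^2}4\varepsilon_n\le23\varepsilon_n .$$

The functions $g_j=f_j^2$ have Lipschitz derivatives. They satisfy $\sum_j|g_j'|\le\pi/\delta$ and, almost everywhere, $\sum_j|g_j''|\le\pi^2/\delta^2$. Taylor's formula gives
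$$m_{n+1}(j)-m_n(j)=\mathbb E\big[g_j'(Y_n)\,\mathbb E[\Delta_n\mid Y_n]\big]+\mathbb E\Big[\Delta_n^2\int_0^1(1-u)\,g_j''(Y_n+u\Delta_n)\,du\Big].$$
Expanding at $Y_{n+1}$ gives the analogous formula with conditioning on $Y_{n+1}$. Take the better of the two and sum absolute values over $j$. The result is at most $\pi d_n/\delta+\pi^2e_n/(2\delta^2)$, which proves the last claim. ∎

### B.2 Proof of Theorem 1

By Lemma 2, we may apply Lemma 1 with $k=N$. Fix $n$, and write $i=j_n$ and $l=j_{n+1}$. If the barrier is crossed at step $n$, then one of two events occurs.

The first is $\mathbf 1\{Y_n>z_i\}\neq\mathbf 1\{Y_{n+1}>z_i\}$. In that case either $|\Delta_n|>\delta/2$, or $|Y_n-z_i|\le\delta/2$ and so $f_i(Y_n)^2\ge1/2$. Since $w_n(i)=0$, this event has probability at most
$$4e_n/\delta^2+2m_n(i)\le50\varepsilon_n .$$

The second is that $Y_{n+1}$ lies between $z_i$ and $z_l$. On that interval, the functions $f_j^2$ with $j$ between $i$ and $l$ sum to 1. So this event has probability at most
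$$m_{n+1}[i,l]\le w_{n+1}[i,l]+23\varepsilon_{n+1}.$$

Lemma 2 also gives $\sum_n\|w_{n+1}-w_n\|_1\le4D/\delta+51\sum_n\varepsilon_n$. By Lemma 1, the expected number of crossings is at most
$$\big(73+51N(N+2)\big)\frac S{\gamma^2\delta^2}+4N(N+2)\frac D\delta .$$
The theorem follows because $1/\delta\le3\cdot2^N/(b-a)$. ∎

## C Proofs for Section 4

### C.1 Technical Lemmas

In this subsection Assumption 2 holds. Put $\beta=\gamma/N$ and $q=1-\beta$.

**Lemma 3.** For each $n$ there is a nonempty set $Z_n\subset\Omega_n$ of at most $N$ states such that $\nu_n=\sum_{z\in Z_n}P_n(z,\cdot)$ satisfies
$$\sup_xP_ng(x)\le\nu_n(g)+q\sup g\quad\text{for all bounded measurable }g\ge0.\tag{2}$$

*Proof.* Define the overlap of $x$ and $y$ as the total mass of $P_n(x,\cdot)\wedge P_n(y,\cdot)$. Suppose $x_0,\dots,x_N$ have pairwise overlaps less than $\beta$. Let $p_j$ be the density of $P_n(x_j,\cdot)$ with respect to the sum of these measures. Let $B_j$ be the set where $j$ is the first index maximizing $p_j$. Then
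$$P_n(x_j,B_j^c)\le\sum_{i\ne j}\int\min(p_i,p_j)<N\beta=\gamma,$$
which contradicts Assumption 2.

So a maximal set $Z_n$ with pairwise overlaps less than $\beta$ has at most $N$ points. Every $x$ has overlap at least $\beta$ with some $z\in Z_n$. Thus $P_n(x,\cdot)$ is the sum of a measure below $\nu_n$ and a measure of mass at most $q$. ∎

In the case of rank at most $r=N$, enlarge $Z_n$ by at most $r$ states whose embeddings span the linear hull of $\Psi_n(\Omega_n)$. Inequality (2) persists. In all cases $|Z_n|\le2N$.

We now define a *reference chain*. Add a state $*$ to every $\Omega_n$. From $*$ at time $n$, the chain stays at $*$ with probability $q$ and otherwise draws its next state from $\nu_n/|Z_n|$. From all other states it follows $P_n$. Let $\mathbb P_*$ be its law when started from $*$ at time 0, and let $\Phi_*$ be its flux.

The enlarged kernels satisfy Assumption 2 with $(N+1,\gamma)$. Indeed, the states in a violation are distinct because $\gamma\le1/2$, so at most one of them is $*$.

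**Lemma 4.** Every $\mathbb P_*$-null tail event is null for every start $(m,\lambda)$ of the original chain. Moreover, every jet satisfies
$$\Phi_{m,\lambda}(J)\le\frac{2N}{\beta q^m}\Phi_*(J)+\frac1\beta .$$

*Proof.* Let $g:\Omega_n\to[0,1]$ be measurable, with $n\ge m$, and put $g_k(x)=\mathbb E_{k,x}g(X_n)$. Iterating (2) gives
$$\sup g_m\le\sum_{k=m}^{n-1}q^{k-m}\nu_k(g_{k+1})+q^{n-m}.$$
Decomposing according to the time of leaving $*$ gives
$$\mathbb E_*[g(X_n);X_n\neq*]=\sum_{k<n}\beta q^k\,\nu_k(g_{k+1})/|Z_k|.$$
Hence
$$\mathbb E_{m,\lambda}g(X_n)\le\frac{2N}{\beta q^m}\,\mathbb E_*[g(X_n);X_n\ne*]+q^{n-m}.\tag{3}$$
For a $\mathbb P_*$-null tail event $T$, take $g(x)=\mathbb P_{n,x}(T)$ and let $n\to\infty$. For the flux bound, let $g(x)$ be the probability that the step from $x$ at time $n$ enters or leaves $J$, and sum (3) over $n\ge m$. ∎

### C.2 Proof of Theorem 2

Let $T_1,\dots,T_c$ be any disjoint tail events of positive probability. Put $h_n^i(x)=\mathbb P_{n,x}(T_i)$, so that $\sum_ih_n^i\le1$. By the Markov property and Lévy's theorem, $h_n^i(X_n)$ is a martingale converging almost surely to $\mathbf 1_{T_i}$.

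The sets $A_n^i=\{h_n^i>1/2\}$ are disjoint, and $\mathbf 1_{A_n^i}(X_n)\to\mathbf 1_{T_i}$ almost surely. For large $n$, every pair $(A_n^i,A_{n+1}^i)$ is therefore $\gamma$-coherent. Thus $c\le N$. A tail-measurable partition of path space with the largest number of non-null parts consists of atoms. Fix such a partition.

Apply Theorem 1 to $Y_n=h_n^i(X_n)$ on $(1/2,3/4)$. Here $D=0$, and orthogonality of the increments gives $S\le\mathbb P(T_i)$. Let $J_n^i=\{h_n^i>\theta_n^i\}$. These jets are disjoint because $\theta_n^i>1/2$. The trajectory ends in $J^i$ almost surely on $T_i$ because $\theta^i_n<3/4$. Summing the flux bounds over $i$ finishes the proof. ∎

### C.3 Proof of Theorem 3

*Step 1: jets for the reference chain.* By Proposition 1 and Theorem 2, the reference chain has tail atoms $T_1,\dots,T_c$ and corresponding jets $J^i$ of finite flux. Since $\mathbb P_*(X_n=*)\to0$,
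$$\mathbb P_*\big(X_{n+1}\in J^i_{n+1}\mid X_n\in J_n^i\setminus\{*\}\big)\to1$$
for each $i$. Assumption 2 therefore gives $c\le N$.

*Step 2: proof of (a)–(c).* We use only that the jets are disjoint, have finite $\Phi_*$, and absorb the reference chain on the respective $T_i$. The state $*$ can be deleted from them at the end, because the original chain never visits it.

The event that $T_i$ occurs and the trajectory does not end in $J^i$ is a $\mathbb P_*$-null tail event. So Lemma 4 gives (a) and (b). It also shows that $\mathbf 1_{J_n^i}(X_n)\to\mathbf 1_{T_i}$ almost surely for every start.

For (c), let $Q$ and $Q'$ be the two path laws conditioned on $T_i$. On $\mathcal T$, both are absolutely continuous with respect to $\mathbb P_*$ and are carried by one of its atoms. Hence they agree on $\mathcal T$. Reverse martingale convergence, applied to their densities with respect to $(Q+Q')/2$, shows that their total variation distance on $\mathcal G_n$ tends to 0. Conditioning on $\{X_n\in J_n^i\}$ instead of $T_i$ changes each law by $o(1)$ in total variation.

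*Step 3: proof of (d).* Assume rank at most $r$. We shrink the jets while keeping the three properties used in Step 2.

For $z\in Z_m$ and $n>m$, the law of $X_n$ under $\mathbb P_{m,z}$ is at most $2N/(\beta q^m)$ times its law under $\mathbb P_*$. Fix a bounded version $\rho_n^{m,z}$ of its density. By the Markov property, $\rho_n^{m,z}(X_n)$ is the density of $\mathbb P_{m,z}$ with respect to $\mathbb P_*$ on $\mathcal G_n$. It is therefore a bounded reverse martingale under $\mathbb P_*$, with $S<\infty$ and $D=0$. On $T_i$ it converges almost surely to
$$\kappa=\mathbb P_{m,z}(T_i)/\mathbb P_*(T_i).$$

Fix $i$. For each integer $k\ge1$, Theorem 1 gives barriers
$$\theta_n^-\in(\kappa-2/k,\ \kappa-1/k),\qquad \theta_n^+\in(\kappa+1/k,\ \kappa+2/k).$$
The jet $\{\theta_n^-<\rho_n^{m,z}\le\theta_n^+\}$, defined for $n>m$, has finite flux and absorbs the reference chain on $T_i$. There are countably many triples $(m,z,k)$. List the resulting jets as $K^1,K^2,\dots$.

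Choose $n_1<n_2<\cdots$ so that $K^s$ is defined from time $n_s$ on, its flux from that time on is at most $2^{-s}$, and
$$\mathbb P_*(X_{n_s}\in J^i_{n_s}\setminus K^s_{n_s})\le2^{-s}.\tag{4}$$
Set
$$\tilde J_n^i=J_n^i\cap\bigcap_{s:\,n_s\le n}K_n^s.$$
A crossing of $\tilde J^i$ requires a crossing of $J^i$, a crossing of some $K^s$ from time $n_s$ on, or one of the events in (4). Hence $\Phi_*(\tilde J^i)\le\Phi_*(J^i)+2$.

By Borel–Cantelli, almost surely on $T_i$ the trajectory stays in $K^s$ from time $n_s$ on, for all but finitely many $s$. It also ends in each of the remaining $K^s$. So it ends in $\tilde J^i$, and Step 2 applies to the new jets.

Now take any start $(m,\lambda)$. The vector $\int\Psi_m\,d\lambda$ is a linear combination of the $\Psi_m(z)$ with $z\in Z_m$. On $\mathcal G_{m+1}$, the law $\mathbb P_{m,\lambda}$ is the same combination of the $\mathbb P_{m,z}$. That combination of the $\rho_n^{m,z}$ is a density $\rho_n$ of $X_n$ under $\mathbb P_{m,\lambda}$, and by construction
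$$\sup_{x\in\tilde J_n^i}\Big|\rho_n(x)-\frac{\mathbb P_{m,\lambda}(T_i)}{\mathbb P_*(T_i)}\Big|\to0 .$$
If $\mathbb P_{m,\lambda}(T_i)>0$, the conditional density $\rho_n/\mathbb P_{m,\lambda}(X_n\in\tilde J_n^i)$ thus tends to $1/\mathbb P_*(T_i)$ uniformly on $\tilde J^i_n$. This limit is positive and does not depend on the start, which proves (d).

*Step 4: products of $\ell$ kernels.* Apply (a)–(c) to the chain observed at multiples of $\ell$. At those times, label a state $i$ if it lies in $J^i$, and $0$ if it lies in no jet. For $k\ell<n<(k+1)\ell$, give $x\in\Omega_n$ the label most likely to be seen at time $(k+1)\ell$ under $\mathbb P_{n,x}$, breaking ties by the smallest index. The labels define the jets at all times.

Let $L_n$ be the label of $X_n$. By the Markov property, $L_n$ is a best predictor of $L_{(k+1)\ell}$ from the past up to time $n$. For a chain started by time $k\ell$, it follows that
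$$\mathbb P(L_n\ne L_{(k+1)\ell})\le\mathbb P(L_{k\ell}\ne L_{(k+1)\ell}).$$
The expected number of label changes in the block is at most $2\ell$ times the right side. An initial incomplete block contributes at most $\ell$ changes. This proves (b). The labels are therefore eventually constant, which gives (a).

For (c), condition on $L_{k\ell}=i$ and apply the common kernel from time $k\ell$ to time $n$. This does not increase total variation distance. The events $\{L_{k\ell}=i\}$ and $\{L_n=i\}$ differ with probability $o(1)$. ∎

## D Proofs for Sections 5 and 6

### D.1 Proof of Theorem 4

By induction on $n$, the triple $W_n=(X_n,A_n,X_{n+1})$ has the same law under $\sigma$ and $\bar\sigma$. Under $\bar\sigma$, the states form a Markov chain whose kernels are averages of $P_n(\cdot\mid x,a)$ over $a$. If such an average gives a set probability above $1-\gamma$, then so does some action. Hence this chain satisfies Assumption 2.

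Let $G_n$ be measurable sets of triples. Let $E$ be the event that $W_n\in G_n$ only finitely often. We claim that
$$\mathbb P^\sigma(E)\ge\mathbb P^{\bar\sigma}(E).\tag{5}$$

Put $E_n=\{W_k\notin G_k\text{ for all }k\ge n\}$, $g_n(x)=\mathbb P^{\bar\sigma}_{n,x}(E_n)$ and $Y_n=g_n(X_n)$. We first work under $\bar\sigma$. If $\mathcal F_n$ is the history up to $X_n$, then $Y_n=\mathbb P(E_n\mid\mathcal F_n)$. Since $E_n\uparrow E$, Lévy's theorem gives $Y_n\to\mathbf 1_E$ in $L^1$. Also
$$\mathbb E[Y_{n+1}\mid\mathcal F_n]-Y_n=\mathbb E[\mathbf 1_{G_n}(W_n)Y_{n+1}\mid\mathcal F_n]\ge0.\tag{6}$$
Thus $D\le1$. Moreover $e_n\le\mathbb EY_{n+1}^2-\mathbb EY_n^2$, so $S\le1$.

Theorem 1 on $(1/4,3/4)$ gives a jet $J_n=\{g_n>\theta_n\}$ such that
$$\Phi(J)<\infty,\qquad\sum_n\mathbb P(W_n\in G_n,\ X_{n+1}\in J_{n+1})\le4,\qquad\mathbb P(X_n\in J_n)\to\mathbb P^{\bar\sigma}(E).$$
The middle bound follows by summing the expectations in (6).

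These three statements involve only the laws of single triples, so they also hold under $\sigma$. By the first and Borel–Cantelli, $\mathbf 1_{J_n}(X_n)$ is eventually constant almost surely under $\sigma$. By the third, the trajectory ends in $J$ with probability $\mathbb P^{\bar\sigma}(E)$. By the second, $E$ occurs almost surely when it does. This proves (5).

Take $G_n=\{u_n>t+1/k\}$. The complements of the events $E$ increase to $\{U>t\}$ as $k\to\infty$. This gives the first assertion, and hence $\mathbb E^{\bar\sigma}U\ge\mathbb E^\sigma U$.

The last step is the standard derandomization [Fei82]. On standard Borel spaces, $\bar\sigma$ can be realized as $A_n=\phi_n(X_n,\xi_n)$, with measurable $\phi_n$ and independent uniform variables $\xi_n$. Each fixed sequence $(\xi_n)$ defines a deterministic Markov policy. By Fubini's theorem, $\mathbb E^{\bar\sigma}U$ is the average of their payoffs, so one of them does at least as well. ∎

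### D.2 Proof of Theorem 5

The two alternatives exclude each other by Proposition 1 and Theorem 2. Suppose the first fails.

*The class contains every strictly positive stochastic matrix $R$ with $k\ge2$ rows.* For each $\gamma$, some member of $\mathcal K$ has states $x_1,\dots,x_k$ and disjoint sets $B_1,\dots,B_k$ such that $x_j$ moves into $B_j$ with probability above $1-\gamma$. Enlarge the sets to a partition. Processing then yields a $k\times k$ stochastic matrix $H\in\mathcal K$ with diagonal entries above $1-\gamma$. For small $\gamma$, the matrix $H^{-1}R$ exists, is positive, and has row sums 1. So $R=H(H^{-1}R)\in\mathcal K$.

*One block.* Fix $L\ge32$. Define a symmetric probability matrix $Q$ on $\{0,\dots,L\}^2$ as follows. Put $Q(x,y)=L^{-2}$ if $|x-y|\le1$ and $Q(x,y)=L^{-5}$ otherwise, except that $Q(0,0)=Q(L,L)$ take the remaining mass. The other entries sum to at most $4/L$, so these two exceed $L^{-2}$. Let $p$ be the marginal of $Q$, and define
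$$R(x,y)=\frac{Q(x,y)}{p(x)},\qquad\mathrm{Dec}(x,1)=1-\mathrm{Dec}(x,0)=\frac{x+1}{L+2},\qquad\mathrm{Enc}(b,x)=2p(x)\,\mathrm{Dec}(x,b).$$
All three matrices are strictly positive. They are stochastic, where for $\mathrm{Enc}$ we use $p(x)=p(L-x)$.

A block starts from a uniform bit $b$ and applies $\mathrm{Enc}$, then $R$ for $\tau=L^2$ steps, then $\mathrm{Dec}$. Its middle states $V_0,\dots,V_\tau$ form a stationary reversible chain, and its output $b'$ is again a uniform bit.

Since $1-t^\tau\le\tau(1-t)$ on $[-1,1]$, the spectral theorem gives $\mathbb E(V_\tau-V_0)^2\le\tau\,\mathbb E(V_1-V_0)^2$. Therefore
$$\mathbb P(|V_\tau-V_0|=L)\le\mathbb E(V_1-V_0)^2\le2L\cdot L^{-2}+L^2\cdot L^{-5}\cdot L^2=3/L .$$
Each of $V_0$ and $V_\tau$ lies outside $\{0,L\}$ with probability at most $4/L$. Given the middle states, $b$ and $b'$ have laws $\mathrm{Dec}(V_0,\cdot)$ and $\mathrm{Dec}(V_\tau,\cdot)$. So they differ with probability at most $2/L$ when $V_0=V_\tau\in\{0,L\}$. In total, $\mathbb P(b\ne b')\le13/L$.

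*The chain.* Concatenate the blocks with $L=2^5,2^6,\dots$. By Borel–Cantelli the bit is eventually constant, and its limit is uniform. So $\mathcal T$ is nontrivial. Three disjoint non-null tail events would give three disjoint nonempty sets $A_n^i$ for all large $n$, as in Appendix C.2. This is impossible at block boundaries, where there are two states. Hence there are exactly two atoms.

Let $J$ have finite flux. Then $\mathbb P(X_n\in J_n)$ converges. If the limit lay in $(0,1)$, then $J_n$ would be nonempty and proper for all large $n$. Consider a step driven by $R$ at such a time.

If $J_n\ne J_{n+1}$, a state $x$ in their symmetric difference contributes flux $Q(x,x)\ge L^{-2}$. If $J_n=J_{n+1}$, two adjacent states on opposite sides contribute at least $L^{-2}$. Every late block has $L^2$ such steps and so contributes at least 1. This contradicts finite flux. ∎
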